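# Surrogate Minimization: A Short Convergence Proof for Layer-wise Training with Model Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Model parallelism places the layers of a network on different devices, and so favours optimizers that update the layers independently. The Surrogate Minimization (`SM`) algorithm of Asad et al. [2] takes several gradient steps on a local loss for each layer, and reaches a squared gradient norm of $\epsilon$ in $O(1/\epsilon)$ iterations. We give a short proof of this guarantee, with the same constant, for every depth and every number of inner steps. One completed square and a telescoping sum show that the gap between the surrogate and the loss is nonnegative. The gap vanishes at the current iterate, which identifies the gradients of all local losses at once. The proof needs no Schur-complement criterion, no separate argument for the input layer, and no backpropagation computation.

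## 1. Introduction

When a network is spread over several GPUs, each device spends part of its time waiting for the others, even under a pipelining scheme such as GPipe [4]. Local losses put this time to use, since a layer that has its own objective can take several steps without communication. The theoretical question is whether these independent steps decrease the loss of the whole network.

Several methods construct such objectives. LocoProp [1] gives each layer a regularized local problem, and Castiglione et al. [3] use Jensen's inequality to bound a Gauss-Newton model by a layer-separable function. In the optimal control approach, Li and Hao [8] bound the change in the loss by a sum over layers using Gronwall's lemma, while DDPNOpt [9] propagates quadratic models backward through the network. Other work studies majorization-minimization in general [6, 10, 12]. In particular, Lavington et al. [7] prove an $O(1/T)$ rate for any number of gradient steps on a single global surrogate. Asad et al. [2] extend this to layer-wise surrogates with `SM`. Theirs is the only proof of the `SM` guarantee that we know of.

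In this paper, we simplify that proof. We keep the algorithm and the outline of [2, 7], which is to majorize and then descend, and we remove most of the intermediate work. The tools are classical. Telescoping functions of the state along a trajectory is standard in discrete optimal control, for example in Krotov's method [5], and is implicit in the recursion of [2]. The fact that a smooth upper bound has the correct gradient wherever it touches appears in Razaviyayn et al. [12, Proposition 1]. The completed square is the usual proof of the weighted Young inequality, whose connection with decoupling is noted in [2].

Section 2 gives the setting. Section 3 defines `SM` and states the upper bound (Proposition 1) and the rate (Theorem 1). Section 4 compares the two proofs. Appendix A discusses the assumptions, and Appendix B contains the complete proof.

## 2. Problem Formulation

An $m$-layer network with parameters $\theta=[\theta^{(0)},\dots,\theta^{(m-1)}]$ and fixed input $z^{(0)}=X$ computes $z^{(i)}=f(z^{(i-1)},\theta^{(i-1)})$. The map $f$ is twice continuously differentiable and may vary with the layer. The objective is $h(\theta):=\ell(z^{(m)})$, where $\ell$ need not be convex.

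Vector norms are Euclidean. We write $\|x\|_M^2:=x^\top Mx$ for any symmetric $M$, possibly indefinite. A function is $L$-smooth if its gradient is $L$-Lipschitz.

As in [2], we use two textbook forms of Taylor's theorem [11, Lemmas 1.2.3 and 1.2.4]. If $\nabla\phi$ is $L$-Lipschitz on the segment $[x,x+w]$, then

$$\phi(x+w)\le\phi(x)+\langle\nabla\phi(x),w\rangle+\tfrac L2\|w\|^2. \tag{1}$$

If $\nabla^2\phi$ is $\rho$-Lipschitz on that segment, then

$$\phi(x+w)\le\phi(x)+\langle\nabla\phi(x),w\rangle+\tfrac12\|w\|^2_{\nabla^2\phi(x)}+\tfrac\rho6\|w\|^3. \tag{2}$$

## 3. Surrogate Minimization

We begin with the local losses of [2, Appendix B], and then state the algorithm and its rate. Fix an iterate $\theta_t$ with activations $z_t$. Throughout, $u$ denotes a displacement of activations and $v$ a displacement of parameters. The construction starts at the output with

$$V_m(u):=\langle\nabla\ell(z_t^{(m)}),u\rangle+\tfrac1{2\eta}\|u\|^2 .$$

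For $i=m,\dots,1$, it forms

$$\Psi_i(u,v):=V_i\Big(f\big(z_t^{(i-1)}+u,\ \theta_t^{(i-1)}+v\big)-z_t^{(i)}\Big).$$

Suppressing the indices $i$ and $t$, write

$$g=\begin{bmatrix}g_z\\ g_\theta\end{bmatrix}:=\nabla\Psi_i(0),\qquad H=\begin{bmatrix}H_{zz}&H_{z\theta}\\ H_{z\theta}^\top&H_{\theta\theta}\end{bmatrix}:=\nabla^2\Psi_i(0).$$

Let $\rho\ge0$ bound the third derivative of $\Psi_i$, in the sense that $\nabla^2\Psi_i$ is $\rho$-Lipschitz. Since $\Psi_i(0)=0$, inequality (2) reads

$$\Psi_i(w)\le\langle g,w\rangle+\tfrac12\|w\|_H^2+\tfrac\rho6\|w\|^3\qquad\text{for all }w=(u,v). \tag{3}$$

More generally, we allow any $\rho\ge 0$ for which (3) holds. Next, choose any symmetric matrices $\mathbb H_{zz}$ and $\mathbb H_{\theta\theta}$ with

$$D:=\mathbb H_{zz}-H_{zz}\succ0,\qquad \mathbb H_{\theta\theta}\succeq H_{\theta\theta}+H_{z\theta}^\top D^{-1}H_{z\theta}. \tag{4}$$

The function passed to the preceding layer and the *local loss* of layer $i$ are

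$$\begin{aligned}
V_{i-1}(u)&:=\langle g_z,u\rangle+\tfrac12\|u\|^2_{\mathbb H_{zz}}+\tfrac{2\rho}3\|u\|^3,\\
\mathcal L_i(v)&:=\langle g_\theta,v\rangle+\tfrac12\|v\|^2_{\mathbb H_{\theta\theta}}+\tfrac{2\rho}3\|v\|^3.
\end{aligned}\tag{5}$$

The input is fixed, so for $i=1$ the variable $u$ ranges over the zero-dimensional space $\{0\}$. The blocks involving $z$ are then empty, and $V_0=0$.

**Proposition 1** *Let $\ell$ be $L$-smooth and let $0<\eta\le1/L$. For every $\theta_t$ and every $v=[v_1,\dots,v_m]$,*

$$h(\theta_t+v)\le h(\theta_t)+\sum_{i=1}^m\mathcal L_i(v_i).$$

*Moreover, $\nabla h(\theta_t)=[\nabla\mathcal L_1(0),\dots,\nabla\mathcal L_m(0)]$.*

The second claim says that $g_\theta=\partial h(\theta_t)/\partial\theta^{(i-1)}$. Hence (5) agrees with the local losses displayed in the main text of [2]. Algorithm 1 runs gradient descent on each of them.

**Algorithm 1** Surrogate Minimization (`SM`) [2], in displacement coordinates

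> **Input:** $\theta_0$, iteration counts $T$ and $N$, step-sizes $\eta$ and $\alpha$.
>
> For $t=0,\dots,T-1$:
> 1. Build $\mathcal L_1,\dots,\mathcal L_m$ at $\theta_t$.
> 2. For all $i$ in parallel, set $\omega_{i,0}=0$ and $\omega_{i,k+1}=\omega_{i,k}-\alpha\nabla\mathcal L_i(\omega_{i,k})$ for $k=0,\dots,N-1$.
> 3. Set $\theta_{t+1}=\theta_t+[\omega_{1,N},\dots,\omega_{m,N}]$.

The following is the main theorem of [2], with the step-size $\alpha=1/\beta$ from its proof made explicit.

**Theorem 1** *Suppose that (i) $h\ge h^*$, (ii) $\ell$ is $L$-smooth, and (iii) every local loss at every iteration is $\beta$-smooth. Then `SM` with $0<\eta\le1/L$, $\alpha=1/\beta$ and any $N\ge1$ satisfies*

$$\min_{0\le t<T}\|\nabla h(\theta_t)\|^2\le\frac{2\beta\,[h(\theta_0)-h^*]}{T}.$$

*It suffices that (iii) hold on the segments $[\omega_{i,k},\omega_{i,k+1}]$.*

Both results are proved in Appendix B. The last sentence of the theorem matters because global smoothness of a local loss forces $\rho=0$ (Appendix A). Smoothness along the segments also admits $\rho>0$.

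## 4. Comparison of the Proofs

Both proofs use (1) and (2), and both end with the standard descent argument of [7]. Table 1 lists the steps in between.

| Step | Asad et al. [2] | This paper |
|---|---|---|
| Quadratic terms | Decoupling lemma, proved by the Schur-complement criterion | One square |
| Cubic terms | Triangle and power-mean inequalities | Comparison with the larger block, unnecessary if (iii) is global |
| Combining layers | Last layer, recursion, and a separate expansion for the first layer | One inequality, summed over all layers |
| Activation gradients | Identified by backward induction | Not needed |
| Parameter gradients | Chain-rule computation based on that induction | A gradient vanishes at a minimum |

Table 1: The intermediate steps of the two proofs.

The main saving is in the last two rows. In [2], the upper bound and the agreement of gradients are established by separate arguments. Here the second follows from the first, so no derivative of the network is ever computed.

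## 5. Discussion

We showed that the guarantee for `SM` follows from one inequality per layer, $\Psi_i(u,v)\le V_{i-1}(u)+\mathcal L_i(v)$. Once this is known, the proof uses only that the functions vanish at the origin and that the local losses are smooth. The same argument therefore applies to any other local models with these properties. A natural next question is which such models remain valid when activations or gradients are delayed.

# Supplementary Material

## Organization of the Appendix

Appendix A relates our formulation to that of [2]. Appendix B contains the proofs and does not depend on Appendix A.

## Appendix A. Practical Considerations

**Avoiding the inverse.** The implementation in [2] takes $\mathbb H_{zz}=(\lambda_{\max}(H_{zz})+\delta)I$ and $\mathbb H_{\theta\theta}=H_{\theta\theta}+H_{z\theta}^\top H_{z\theta}/\delta$ with $\delta>0$. Then $D\succeq\delta I$, so $D^{-1}\preceq I/\delta$ and (4) holds.

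**Global smoothness.** For a unit vector $e$ and $s>0$, the second derivative of $s\mapsto\mathcal L_i(se)$ is $e^\top\mathbb H_{\theta\theta}e+4\rho s$. This is bounded only if $\rho=0$. Thus, if (iii) is assumed on the whole space, all cubic terms can be deleted from the proof. We keep them to cover $\rho>0$, in which case $\mathcal L_i$ is $(\|\mathbb H_{\theta\theta}\|+4\rho R)$-smooth on the ball $\|v\|\le R$.

**The constant $\rho$.** In [2], the bound on $\nabla^3\Psi_i$ is displayed at the current iterate, while the proof invokes the global inequality (3). We follow the proof, because the theorem would be false with a bound at the iterate alone.

To see this, take $m=1$, $\ell(z)=z^2/2$ and $\eta=1$. Let $f(X,\cdot)$ be smooth, equal to $\theta+1$ for $\theta\ge\frac12$ and to $\theta-1$ for $\theta\le-\frac12$. At $\theta_t=\pm1$ we have $\Psi_1(0,v)=\pm2v+v^2/2$ near $v=0$. The pointwise bound would allow $\rho=0$ and the $1$-smooth local loss $\mathcal L_1(v)=\pm2v+v^2/2$. With $\theta_0=1$ and $\alpha=1$, the iterates alternate between $1$ and $-1$, and $|h'(\theta_t)|=2$ for all $t$.

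**The matrix $H$.** As in [2], $H$ is defined as the Hessian of $\Psi_i$. That paper also equates its blocks with second derivatives of the network loss. This identity can fail: for $m=1$ and $f(X,\theta)=\theta$, we get $H=I/\eta$ for every $\ell$. Neither proof uses it.

## Appendix B. Proofs

**Proposition 1 (restated)** *If $\ell$ is $L$-smooth and $0<\eta\le1/L$, then $h(\theta_t+v)\le h(\theta_t)+\sum_i\mathcal L_i(v_i)$ for all $v$, and $\nabla h(\theta_t)=[\nabla\mathcal L_1(0),\dots,\nabla\mathcal L_m(0)]$.*

**Proof** Fix a layer $i$ and $w=(u,v)$, and subtract (3) from the sum of the two lines of (5). The linear terms cancel. The cubic terms leave a nonnegative remainder, since $\|w\|^3\le2^{3/2}\max(\|u\|,\|v\|)^3\le4\|u\|^3+4\|v\|^3$. Applying (4) to the quadratic terms gives

$$\begin{aligned}
V_{i-1}(u)+\mathcal L_i(v)-\Psi_i(u,v)
&\ge\tfrac12\|u\|_D^2-\langle u,H_{z\theta}v\rangle+\tfrac12\|H_{z\theta}v\|^2_{D^{-1}}\\
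&=\tfrac12\|Du-H_{z\theta}v\|^2_{D^{-1}}\ \ge\ 0 .
\end{aligned}\tag{6}$$

Now let $v=[v_1,\dots,v_m]$, and let $u_i$ be the change in $z^{(i)}$ when $\theta_t$ is replaced by $\theta_t+v$. By definition $\Psi_i(u_{i-1},v_i)=V_i(u_i)$, and $V_0=0$. Using (1) for $\ell$ and then (6),

$$h(\theta_t+v)-h(\theta_t)\le V_m(u_m)=\sum_{i=1}^m\big[V_i(u_i)-V_{i-1}(u_{i-1})\big]\le\sum_{i=1}^m\mathcal L_i(v_i).$$

The two ends are differentiable in $v$ and vanish at $v=0$. The right end minus the left therefore has a minimum at $v=0$, so their gradients agree there. ■

**Theorem 1 (restated)** *Under (i)–(iii), `SM` with $0<\eta\le1/L$, $\alpha=1/\beta$ and $N\ge1$ satisfies $\min_{0\le t<T}\|\nabla h(\theta_t)\|^2\le2\beta[h(\theta_0)-h^*]/T$.*

**Proof** By (1) on the segment $[\omega_{i,k},\omega_{i,k+1}]$, inner step $k$ lowers $\mathcal L_i$ by at least $\|\nabla\mathcal L_i(\omega_{i,k})\|^2/(2\beta)$. We have $\mathcal L_i(0)=0$, and we keep only the decrease from the first step. Proposition 1 then gives

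$$h(\theta_{t+1})-h(\theta_t)\le\sum_{i=1}^m\mathcal L_i(\omega_{i,N})\le-\frac1{2\beta}\sum_{i=1}^m\|\nabla\mathcal L_i(0)\|^2=-\frac{\|\nabla h(\theta_t)\|^2}{2\beta}.$$

Summing over $t$ and using $h(\theta_T)\ge h^*$,

$$T\min_{0\le t<T}\|\nabla h(\theta_t)\|^2\le\sum_{t=0}^{T-1}\|\nabla h(\theta_t)\|^2\le2\beta\,[h(\theta_0)-h^*].\qquad\blacksquare$$
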